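\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[breaklinks]{hyperref}

\newcommand{\D}{\boldsymbol{\mathcal{D}}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the quadratic lower bound for the dumbbell]{A short proof of the quadratic lower bound for the dumbbell in the one-dimensional Hegselmann-Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wedin and Hegarty used random walk estimates to show that a dumbbell-shaped configuration of $3n+1$ agents, with $n$ even, needs $\Omega(n^2)$ steps to reach equilibrium under the one-dimensional Hegselmann-Krause dynamics. We give a short proof based on the fact that, while the neighbourhoods stay fixed, the velocities of the agents obey the same averaging rule as their opinions. It yields the explicit lower bound $n^2/4$ for every positive even $n$.
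\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

Bounded confidence models in opinion dynamics describe people who listen only to those with views close to their own. The best known of them is the \emph{Hegselmann-Krause model}, or HK-model \cite{Kr,HK}. Each of finitely many agents $i$ holds an opinion $x_t(i)\in\mathbb{R}$ at time $t=0,1,2,\dots$, and all opinions are revised simultaneously according to
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\mathcal{N}_t(i)|}\sum_{j\in\mathcal{N}_t(i)}x_t(j),
\qquad
\mathcal{N}_t(i)=\{j:|x_t(j)-x_t(i)|\le 1\}.
\end{equation}
The agents holding a given opinion form a \emph{cluster}. A configuration is \emph{frozen} when any two distinct opinions in it are more than $1$ apart, and the \emph{freezing time} is the first $t$ at which this is so. We write $f_1(N)$ for the largest freezing time possible with $N$ agents.

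The first polynomial upper bound was $f_1(N)=O(N^5)$ \cite{MBCF}. It was lowered to $O(N^3)$ in \cite{BBCN} and \cite{MT}. For opinions in a Euclidean space of any dimension, Martinsson \cite{M} proved the bound $O(N^4)$.

In the other direction, a chain of agents at unit spacing gives $f_1(N)=\Omega(N)$ \cite{MBCF}. So does an example of Kurz \cite{Ku}, in which two large clusters are slowly drawn together by a pair of solitary agents. Wedin and Hegarty \cite{WH} obtained $f_1(N)=\Omega(N^2)$ by merging the two examples into the following \emph{dumbbell}.

\begin{definition}[\cite{WH}]\label{def:config}
For a positive even integer $n$, the configuration $\D_n$ has $3n+1$ agents: one at each of the points $0,1,\dots,n$, a cluster of $n$ agents at $-\frac1n$, and a cluster of $n$ agents at $n+\frac1n$.
\end{definition}

Their main theorem says that the freezing time of $\D_n$ is $\Omega(n^2)$. We reprove it with an explicit constant.

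\begin{theorem}\label{thm:main}
For every positive even integer $n$, the freezing time of $\D_n$ is at least $n^2/4$.
\end{theorem}

Adding up to five distant agents gives $f_1(N)\ge (N-6)^2/36$ for all $N\ge7$. Recently Ye and Goel \cite{YG} have shown that in fact $f_1(N)=\Theta(N^3)$. They use a different and much more elaborate configuration, whose neighbourhoods must be followed through $\Theta(N)$ changes. Our aim is a simple proof for $\D_n$, and we obtain no new bound on the order of $f_1$.

As in \cite{WH}, we show that no neighbourhood changes for a long time. The proof there bounds the shrinking of the gaps between agents by the expected number of returns of a random walk on a path. That number is estimated by passing to a cycle and bounding binomial coefficients, and the estimate is fed into a coupled system of recursive inequalities. All of this can be avoided by bounding \emph{velocities} instead of gaps. At time $0$ only the two large clusters are moving, each with speed $\frac{1}{n(n+1)}$. While the neighbourhoods stay fixed, each new velocity is an average of old ones, so nobody moves faster than this. Velocities are also, up to constant factors, differences of adjacent gaps, so a single summation recovers the gaps.

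The proof is in the next section and uses no outside results. Simulations led Wedin and Hegarty to suggest that the freezing time of $\D_n$ is $(1+o(1))n^2/4$ \cite[Remark 2.3]{WH}. Theorem \ref{thm:main} confirms the lower half of this prediction. A few more lines, in Remark \ref{rem:constant}, show that the upper half is false.

One more term from \cite{WH} will be needed. The \emph{receptivity graph} of a configuration has the agents as its vertices, two of them being adjacent when their opinions differ by at most $1$.

\section{Proof of Theorem \ref{thm:main}}\label{sect:pfmain}

Put $m=n/2$ and $\epsilon=\frac{1}{n(n+1)}$. Let $P$ be the matrix which averages over the \emph{initial} neighbourhoods $\mathcal{N}_0(i)$ of $\D_n$, and let $z_t=P^t\D_n$. We study this linear evolution, and check at the end that it agrees with (\ref{eq:update}) for $t<m^2$.

The members of a large cluster have the same initial neighbourhood, so they agree in every $z_t$. We therefore give the left cluster the single label $-1$, the solitary agents the labels $0,\dots,n$, and the right cluster the label $n+1$. Mirror symmetry gives $z_t(n-i)=n-z_t(i)$. In particular the middle agent stays at $z_t(m)=m$. Define the \emph{gaps} and \emph{velocities} by
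\[
y_t(i)=z_t(i)-z_t(i-1),\qquad v_t(i)=z_{t+1}(i)-z_t(i).
\]
By the definition of $P$,
\begin{equation}\label{eq:vel}
v_t(-1)=\frac{y_t(0)}{n+1},\qquad
v_t(0)=\frac{y_t(1)-n\,y_t(0)}{n+2},\qquad
v_t(i)=\frac{y_t(i+1)-y_t(i)}{3}\quad(0<i<n).
\end{equation}

\begin{lemma}\label{lem:speed}
For all $t\ge0$ we have $0\le v_t(-1)\le\epsilon$ and
\[
0\le v_t(i)\le\epsilon\Bigl(1-\frac im\Bigr)\qquad(0\le i\le m).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:vel}), $v_0(-1)=\epsilon$ and $v_0(0)=\dots=v_0(m)=0$. Also $v_t(m)=0$ for all $t$. Since $v_{t+1}=Pv_t$, each $v_{t+1}(i)$ with $-1\le i<m$ is a weighted average of $v_t(-1),\dots,v_t(m)$. Hence all these velocities stay in $[0,\epsilon]$. This leaves the upper bound for $0<i<m$. It follows by induction on $t$, because $v_{t+1}(i)$ is the mean of $v_t$ over $i-1,\,i,\,i+1$, and taking this mean leaves a linear function of $i$ unchanged.
\end{proof}

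\begin{proof}[Proof of Theorem \ref{thm:main}]
The velocities in Lemma \ref{lem:speed} are non-negative, so (\ref{eq:vel}) gives
\begin{equation}\label{eq:mono}
0\le n\,y_t(0)\le y_t(1)\le\dots\le y_t(m)\le1,
\end{equation}
where the last inequality holds because agent $m$ is at rest and agent $m-1$ never moves left. By symmetry, all gaps lie in $[0,1]$, and the smallest sum of two consecutive gaps is $y_t(0)+y_t(1)$. Thus $z_t$ has the same receptivity graph as $\D_n$ provided that $y_t(0)+y_t(1)>1$. We verify this for $t<m^2$.

By (\ref{eq:vel}), $y_t(j)=y_t(1)+3\sum_{i=1}^{j-1}v_t(i)$ for $1\le j\le m$. These $m$ gaps add up to $m-z_t(0)$, and $z_t(0)\le t\epsilon$ by the lemma. Hence
\begin{equation}\label{eq:sum}
m\bigl(1-y_t(1)\bigr)\le t\epsilon+3\sum_{i=1}^{m-1}(m-i)\,v_t(i).
\end{equation}
By the lemma again, the last term is at most $\frac{3\epsilon}{m}\sum_{k=1}^{m-1}k^2=\epsilon\bigl(m^2-\frac32m+\frac12\bigr)$. So, for $t\le m^2-1$,
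\begin{equation}\label{eq:gap}
y_t(1)\ge1-\Bigl(2m-\frac32\Bigr)\epsilon=\frac{n}{n+1}+\frac32\,\epsilon.
\end{equation}
The middle formula of (\ref{eq:vel}) now gives, as required,
\[
n\bigl(y_t(0)+y_t(1)\bigr)=(n+1)\,y_t(1)-(n+2)\,v_t(0)\ge n+\tfrac32(n+1)\epsilon-(n+2)\epsilon>n.
\]

Therefore, for every $t<m^2$, the rule (\ref{eq:update}) sends $z_t$ to $Pz_t=z_{t+1}$. By induction, $z_t$ is the true configuration at all these times. It is not frozen, since $0<y_t(1)\le1$. The freezing time is thus at least $m^2=n^2/4$.
\end{proof}

\begin{remark}\label{rem:constant}
The same argument shows that the freezing time of $\D_n$ exceeds $1.01\cdot n^2/4$ for all sufficiently large even $n$. In particular, it is not $(1+o(1))n^2/4$. To see this, let $m\ge2$ and $\lambda=\frac13\bigl(1+2\cos\frac\pi m\bigr)\in(0,1)$. Lemma \ref{lem:speed} can be sharpened to
\begin{equation}\label{eq:sharper}
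v_t(i)\le\epsilon\Bigl(1-\frac im-\frac{\lambda^t}{\pi}\sin\frac{\pi i}{m}\Bigr)\qquad(0\le i\le m).
\end{equation}
Indeed, this holds at $t=0$ because $\sin\frac{\pi i}{m}\le\pi\bigl(1-\frac im\bigr)$, and it holds at $i=0$ and $i=m$ by the lemma. For $0<i<m$, both sides evolve by taking the mean over $i-1,\,i,\,i+1$, so (\ref{eq:sharper}) follows by induction on $t$.

We have $\lambda=1-\frac{\pi^2}{3m^2}+O(m^{-4})$ and, as a Riemann sum, $\sum_{i=1}^{m-1}(m-i)\sin\frac{\pi i}{m}=\bigl(\frac1\pi+o(1)\bigr)m^2$. Inserting (\ref{eq:sharper}) into (\ref{eq:sum}), which is valid for every $t$, we get
\[
1-y_t(1)\le\epsilon m\Bigl(2.01-\frac{3}{\pi^2}\,e^{-1.01\pi^2/3}+o(1)\Bigr)
\]
uniformly for $t\le1.01\,m^2$. Since $\frac{3}{\pi^2}e^{-1.01\pi^2/3}=0.0109\ldots>0.01$, inequality (\ref{eq:gap}) holds throughout this range once $m$ is large. The rest of the proof is unchanged.
\end{remark}

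\section{Acknowledgements}

The configuration $\D_n$, and the plan of controlling its gaps so as to keep the receptivity graph fixed, are due to Wedin and Hegarty \cite{WH}, building on Kurz \cite{Ku}. The proofs of Lemma \ref{lem:speed} and (\ref{eq:sharper}) are instances of the classical maximum principle for the discrete heat equation. Related ideas appear in the work of Ye and Goel. The quantities $n\,y_t(0),y_t(1),\dots,y_t(m)$ are their \emph{tensions}, and (\ref{eq:vel}) is a special case of \cite[Lemma 2.2]{YG}. They also consider a half-chain held between a resting midpoint and a slow, heavy endpoint, note that small steps mean nearly equal tensions, and use an averaging property of the tensions \cite[Lemma 5.1]{YG}.

\end{document}
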